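# The Complexity of Server-Based Multi-Resource Fair Allocation: A Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the server-based approach to multi-resource allocation, each server of a heterogeneous cluster applies a utility function $g$ to its users' virtual dominant shares and maximizes the sum. The allocation is a Nash equilibrium among the servers, and $g$ sets the trade-off between efficiency and fairness. We determine for which $g$ this allocation can be computed. Fix any twice differentiable, increasing, strictly concave $g$. If $g(z)=A\log z+Bz+C$, the equilibria are the solutions of a convex program. For every other $g$, finding an $\varepsilon$-equilibrium is PPAD-hard for a constant $\varepsilon>0$ depending on $g$. This holds with two resource types, equal weights, positive demands and two eligible servers per user. It covers the $\alpha$PF-VDS mechanism for every finite $\alpha\ne1$. Its limit, Per-Server Dominant Share Fairness (PS-DSF), is also PPAD-hard when demands may be zero. When all demands are positive, however, we give a distributed algorithm that reaches an $\varepsilon$-approximate PS-DSF allocation in $O(1/\varepsilon)$ rounds, up to logarithmic factors. Computing it exactly is then at least as hard as solving mean-payoff games.

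## 1 Introduction

A shared computing cluster must divide several types of resources among users with different needs, on servers that differ in capacity and in the users they can host. Dominant Resource Fairness (DRF) [1] treats one server. Its early extensions to many servers [2]–[4] assign each user a single cluster-wide share and solve a global optimization problem.

Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao proposed that each server should instead judge fairness by its own measure of a user's share. Max-min fairness at each server gives PS-DSF [5]. Maximizing a concave utility at each server gives a general *server-based* framework [6]. With $\alpha$-fair utilities [7] one obtains $\alpha$PF-VDS, which moves from proportional fairness at $\alpha=1$ to PS-DSF as $\alpha\to\infty$. For every $\alpha\ge1$ it is envy-free, bottleneck fair and provides sharing incentive [6].

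A main purpose of this design is that the servers should be able to find the allocation themselves. The convergence of the PS-DSF algorithm was left open in [5]. In [6] there is a centralized descent method with no bound on its running time, and a distributed heuristic supported by experiments. This leaves three questions: (a) which utility functions lead to an efficiently computable allocation, (b) whether PS-DSF is efficiently computable, and (c) whether a small number of communication rounds can suffice. We address all three.

### 1.1 Contributions

- We classify all utility functions allowed in [6]. For $g(z)=A\log z+Bz+C$ the game has a concave potential. For every other $g$, approximating an equilibrium within a constant is PPAD-hard, with two resource types and placement constraints. Unless PPAD is tractable, proportional fairness is therefore the only choice of $g$ that is both tractable and provides sharing incentive (Section 3.1).
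- We show that constant-accuracy approximation is PPAD-complete for $\alpha$PF-VDS with any rational $\alpha\neq1$, and for PS-DSF with zero demands allowed. With eight resource types, no placement constraints are needed (Sections 3.2 and 3.3).
- For each hard mechanism, we show unconditionally that a deterministic distributed algorithm needs $\Omega(K)$ rounds on some clusters of $K$ servers with placement constraints (Section 3.3).
- For positive demands, we give a distributed approximation algorithm for PS-DSF. Its number of rounds is nearly linear in $1/\varepsilon$ and polylogarithmic in the size and numerical range of the cluster. An algorithm with running time polynomial in the input size and $\log(1/\varepsilon)$ would solve mean-payoff games in polynomial time (Section 5).

Thus, for positive demands, both ends of the range $1\le\alpha\le\infty$ can be approximated efficiently, while every point strictly between them is hard.

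### 1.2 Related Work

**Multi-resource fair allocation.** The mechanisms in [2]–[4] are computed by linear programming. On one server, $\alpha$-fairness on dominant shares [8] is a convex program. Kesidis et al. [9] study convex programs for cluster-wide criteria and evaluate progressive filling for PS-DSF numerically. We know of no earlier hardness result or worst-case convergence rate for the general mechanisms of [5], [6].

**Complexity of equilibria.** PPAD [10] is the complexity class that captures approximate Brouwer fixed points and Nash equilibria. General concave games [11] and Leontief exchange economies [12] are PPAD-hard. These results do not apply to the server-based game, in which all players share one fixed $g$ and the case $g=\log$ is convex. Closest in spirit is the theorem of Chen, Paparas and Yannakakis [13], which derives hardness for a family of markets from one non-monotone example. Multiple equilibria are also known in congestion control with heterogeneous price signals [14]. We reduce from the Pure-Circuit problem of Deligkas et al. [15], through a variant of threshold games [16]. The tractable case uses potential games [17].

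**Distributed price adjustment.** Our algorithm adapts tâtonnement with constant-elasticity demands [18] to servers with several capacity constraints. Its analysis uses the classical contraction argument for monotone maps that are homogeneous of degree below one [19], [20].

## 2 Model and background work

We use the model of [6]. There are $K$ servers, $N$ users and $M$ divisible resource types. Server $i$ has capacities $c_{i,r}$ and a nonempty set $\mathcal N_i$ of eligible users. User $n$ has a weight $\phi_n>0$, a nonzero per-task demand vector $\mathbf d_n\ge0$, and at least one eligible server. Running alone on an eligible server $i$, it could execute
$$\gamma_{n,i}=\min_{r:\,d_{n,r}>0}c_{i,r}/d_{n,r}>0$$
tasks. For other pairs, $\gamma_{n,i}=0$. Inputs to algorithms are rational numbers written in binary.

An allocation $\mathbf x$ gives $x_{n,i}\ge0$ tasks to each eligible pair. It is *feasible* if $\sum_nx_{n,i}d_{n,r}\le c_{i,r}$ for all $i,r$. The total of user $n$ is $x_n=\sum_ix_{n,i}$. Its weighted *virtual dominant share* (VDS) at server $i$ is
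$$s_{n,i}=\frac{x_n}{\phi_n\gamma_{n,i}}.$$
*Sharing incentive* means that $x_n\ge(\phi_n/\sum_m\phi_m)\sum_i\gamma_{n,i}$ for all $n$.

### 2.1 The server-based game and PS-DSF

Call $g:(0,\infty)\to\mathbb R$ *admissible* if it is twice differentiable, increasing and strictly concave. Define $g(0)\in[-\infty,\infty)$ by continuity. Server $i$ chooses $\mathbf x_i=[x_{n,i}]$ and has utility
$$U_i(\mathbf x)=\sum_{n\in\mathcal N_i}\phi_n\,g(s_{n,i}).$$
Throughout, all servers use the same $g$. The choice $g'(z)=z^{-\alpha}$ with $\alpha>0$ defines $\alpha$PF-VDS.

**Definition 1.** A feasible $\mathbf x$ is an *$\varepsilon$-equilibrium* if $U_i(\mathbf y_i,\mathbf x_{-i})\le U_i(\mathbf x)+\varepsilon$ for every server $i$ and every feasible $\mathbf y_i$.

**Definition 2.** A feasible $\mathbf x$ is *$\varepsilon$-PS-DSF* if, for every $i$ and $n\in\mathcal N_i$, there is a resource $r$ with $d_{n,r}>0$ and
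$$\sum_{m\in\mathcal N_i:\ s_{m,i}\le(1+\varepsilon)s_{n,i}}x_{m,i}d_{m,r}\ \ge\ (1-\varepsilon)c_{i,r}.\tag{1}$$

For $\varepsilon=0$, condition (1) is the bottleneck characterization of PS-DSF in [5, Theorem 1]. We say *$\varepsilon$-allocation* to cover both definitions, and *exact allocation* when $\varepsilon=0$. For existence, see [6], [21] and the proof of Theorem 3.

### 2.2 A difficulty with the server-based game

Let $\alpha=2$, and consider two servers with capacities $(8,2)$ and $(2,8)$. Users 1 and 2 have weight 1 and demands $(1,0)$ and $(0,1)$, and may use both servers. User 3 has demand $(1,2)$ and may use server 1. User 4 has demand $(2,1)$ and may use server 2. Users 3 and 4 have weight 41, and each also has a private server that runs 100 of its tasks.

Put $w=x_{3,1}$ and $w'=x_{4,2}$, both in $[0,1]$. In any equilibrium users 1 and 2 take all remaining capacity, so $x_1=10-w-2w'$ and $x_2=10-2w-w'$. Then
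$$\frac{\partial U_1}{\partial w}=\frac{41^2}{(100+w)^2}-\frac8{x_1^2}-\frac4{x_2^2},\qquad \frac{\partial U_2}{\partial w'}=\frac{41^2}{(100+w')^2}-\frac4{x_1^2}-\frac8{x_2^2}.$$
At $(w,w')=(1,0)$ the first derivative exceeds $0.003$ and the second is below $-0.006$. This point is therefore an isolated equilibrium, and by symmetry so is $(0,1)$. In particular, the solution set need not be connected, contrary to Lemma 2 in the arXiv version of [6]. This cluster stores one bit, and we will show that larger clusters can simulate circuits.

## 3 The complexity of the server-based approach

### 3.1 A dichotomy for utility functions

Call a cluster *sparse* if $M=2$, all weights are 1, each user has at most two eligible servers, and each server has a bounded number of eligible users. The bound may depend on the mechanism.

**Theorem 1.** *Let $g$ be admissible.*

*(a) If $g(z)=A\log z+Bz+C$, so that $A>0$ and $B\ge0$, the equilibria are exactly the feasible maximizers of*
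$$\Phi(\mathbf x)=A\sum_n\phi_n\log x_n+B\sum_i\sum_{n\in\mathcal N_i}\frac{x_{n,i}}{\gamma_{n,i}}.$$
*For rational $A,B$, an $\varepsilon$-equilibrium can be found in time polynomial in the input size and $\log(1/\varepsilon)$.*

*(b) Otherwise there is an $\varepsilon>0$, depending only on $g$, such that finding an $\varepsilon$-equilibrium is PPAD-hard, even in sparse clusters with positive demands.*

Part (a) is proved in the appendix and part (b) in Section 4.

**Corollary 1.** *Suppose that PPAD cannot be solved in polynomial time. Up to positive affine transformations, $g=\log$ is the only admissible function whose equilibria always provide sharing incentive and whose $\varepsilon$-equilibria can be found in polynomial time for every fixed $\varepsilon>0$.*

*Proof.* The logarithm has both properties, by Theorem 1(a) and [6, Theorem 3]. It remains to exclude $B>0$. Take one server of capacity $(1,1)$ and unit-weight users with demands $(1,0)$, $(0,1)$ and $(1,1)$. The server maximizes $g(x_3)+2g(1-x_3)$, whose derivative at $1/3$ is $-B$. Hence $x_3<1/3$. ∎

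### 3.2 The $\alpha$PF-VDS and PS-DSF mechanisms

**Theorem 2.** *There is an $\varepsilon>0$ such that finding an $\varepsilon$-PS-DSF allocation is PPAD-hard in sparse clusters with zero demands allowed.*

**Theorem 3.** *For $\alpha$PF-VDS with any fixed rational $\alpha\ne1$, and for PS-DSF with zero demands allowed, finding an $\varepsilon$-allocation is PPAD-complete for every sufficiently small fixed rational $\varepsilon>0$.*

Theorem 2 is proved in Section 4 and Theorem 3 in the appendix.

### 3.3 Extensions

**Clusters without placement constraints.** Heterogeneous capacities are enough to cause hardness. The following is proved in the appendix.

**Theorem 4.** *Theorem 3 also holds for clusters with $M=8$ and unit weights in which every user is eligible for every server.*

**Distributed algorithms.** Suppose each server initially knows $N$, $K$, its own capacities, and the demands and weights of its eligible users. In one *round* it may exchange arbitrary messages with the servers with which it shares a user. Local computation is unrestricted.

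**Corollary 2.** *For the mechanisms and constants $\varepsilon$ of Theorems 1(b) and 2, every deterministic distributed algorithm needs $\Omega(K)$ rounds to find an $\varepsilon$-allocation on some sparse clusters.*

## 4 Towards a proof of hardness: simulating circuits by clusters

### 4.1 Background on circuits

An instance of Pure-Circuit has a set of nodes, each the output of exactly one gate. One must assign a value in $\{0,1,\bot\}$ to each node, subject to two types of gates on three distinct nodes.

- NOR has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

This problem is PPAD-complete [15, Theorem 2.1].

**Definition 3.** An *inverter network* is a finite or countable directed graph with in-degrees and out-degrees at most 2. Each vertex has a bias $\beta_v\in\{-1,0,1\}$, and each edge has a threshold $\tau_e\in\{-\frac14,0,\frac14\}$. Real numbers $(u_v),(f_e)$ form an *$\eta$-solution* if:

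1. $|f_e|\le1+\eta$ for every edge;
2. $|u_v-\beta_v-\sum_{e\text{ into }v}f_e|\le\eta$ for every vertex;
3. for every edge $e$ leaving $v$, $u_v>\tau_e+\eta$ implies $f_e\le-1+\eta$, and $u_v<\tau_e-\eta$ implies $f_e\ge1-\eta$.

**Lemma 1.** *Finding a $\frac1{10}$-solution of a finite inverter network is PPAD-hard.*

*Proof.* By copying values through trees of PURIFY gates, we may assume that each node feeds at most one gate. Make each node a vertex. Read $u_v\ge\frac12$ as 1, $u_v\le-\frac12$ as 0, and other values as $\bot$. Unspecified biases and thresholds are zero.

For a NOR gate, join both inputs to the output and give the output bias $-1$. The output value is at least $0.7$ if both inputs read 0, and at most $-0.7$ if one reads 1.

For a PURIFY gate with input $a$ and outputs $v,w$, add paths $a\to v'\to v$ and $a\to w'\to w$. Give their first edges thresholds $-\frac14$ and $\frac14$, respectively. Then $u_a>-0.15$ implies $u_v\ge0.8$, and $u_a<0.15$ implies $u_w\le-0.8$. One of these cases always applies. If $|u_a|\ge\frac12$, both outputs have the sign of $u_a$ and magnitude at least $0.8$. ∎

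### 4.2 A server that amplifies

Put $Q(z)=-z^2g''(z)$. This function is constant exactly in case (a) of Theorem 1. The next lemma is proved in the appendix.

**Lemma 2.** *If $g$ is admissible and $Q$ is not constant, there are $t\in(0,1)$, $\kappa>1$ and $z_1,z_2,z_3,\mu>0$ such that*

*(i) $Q(z_1)=\kappa^2Q(z_2)>0$ and $g''(z_3)<0$;*

*(ii) $z_1/z_2$ and $g'(z_1)/g'(z_2)$ lie in $(t,1/t)$;*

*(iii) $1/\mu=\max\{z_1+t\kappa z_2,\ tz_1+\kappa z_2\}$;*

*(iv) $g'(z_3)=\mu z_1g'(z_1)+\mu\kappa z_2g'(z_2)$.*

For PS-DSF we instead take $t=0$, $\kappa=200$, $z_1=z_3=\frac14$, $z_2=\frac12$ and $\mu=\frac1{100}$. These values satisfy (iii).

A *group* is a set of unit-weight users with the same demands and eligible servers. A *switch* is a server with capacity $(1/z_1,1/z_2)$ and three eligible groups, called input, output and reference. Their demands are
$$\mathbf d^I=(1,\,tz_1/z_2),\qquad \mathbf d^O=(tz_2/z_1,\,1),\qquad \mathbf d^R=\mu(\mathbf d^I+\kappa\mathbf d^O).$$
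Their values of $\gamma$ at the switch are $1/z_1$, $1/z_2$ and $1$.

Let $x^I,x^O,x^R$ be the numbers of tasks that the groups run on the switch. Both resources are saturated exactly when
$$x^I=\frac1{(1+t)z_1}-\mu x^R,\qquad x^O=\frac1{(1+t)z_2}-\mu\kappa x^R.$$
Nonnegativity confines $x^R$ to an interval $[0,\bar w]$ with $\bar w>0$. Put $b=\mu\kappa\bar w/2$, and let $\bar x^I,\bar x^O$ be the values at the midpoint. This segment of allocations is then
$$x^I=\bar x^I+\frac b\kappa f,\qquad x^O=\bar x^O+bf,\qquad x^R=\frac{\bar w}2(1-f),\qquad -1\le f\le1.\tag{2}$$

Along the segment, the output group's allocation moves $\kappa$ times as much as the input group's. We will see that, while the switch is indifferent along the segment, the output users' totals also deviate $\kappa$ times as much as the input users' totals, in the opposite direction. If $Q$ were constant, the second factor would be $1/\kappa$. Because both factors exceed 1, a chain of switches sends a strong signal forward and barely disturbs its source.

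### 4.3 The cluster of a network

Let $L$ be the least odd positive integer with $\kappa^L\ge200$, and let $J=\lceil2\max\{1/z_1,1/z_2\}\rceil$. Put $\chi=\mu bQ(z_1)/|g''(z_3)|$. For PS-DSF, $L=b=\bar w=1$ and we put $\chi=\frac14$. Finally, $\Lambda$ is a large integer that does not depend on the network.

**Wires.** Each vertex $v$ gets a *pool*, consisting of two servers specified below. Each edge $e=(v,w)$ gets a chain
$$P_0,\ S_1,\ P_1,\ \dots,\ S_L,\ P_L.$$
Here $P_0$ and $P_L$ are the pools of $v$ and $w$, the other $P_j$ are new *inner* pools, and the $S_j$ are switches. Besides $S_j$, each of its groups has one further eligible server.

- The input group has $J$ users and may use the first server of $P_{j-1}$.
- The output group has $J$ users and may use the second server of $P_j$.
- The reference group has $\Lambda^3$ users and a private server of capacity $\Lambda^3(z_3+\chi\tau_j\Lambda^{-2})\mathbf d^R$. Here $\tau_1=\tau_e$, and $\tau_j=0$ for $j>1$.

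**Pools.** The *members* of a pool $P$ are its attached input and output users, together with a group of *bridge* users. Bridge users have demand $(1,1)$ and may use both servers of $P$. Their number is chosen so that $P$ has $W_P=\Lambda^2$ members if it belongs to a vertex, and $W_P=\Lambda$ members if it is inner. Both servers have capacity $(C_P/2,C_P/2)$, where
$$C_P=W_P+b\beta_P-k^I_P\bar x^I-k^O_P\bar x^O.$$
Here $k_P^I,k_P^O\le2$ count the attached input and output groups, and $\beta_P$ is the bias of the vertex, or zero for an inner pool.

This cluster is sparse, and its demands are positive when $t>0$. Given an allocation, let $\ell_P$ be the average total of the members of $P$. For each pool and each switch define
$$u_P=\Lambda^2(\ell_P-1)/b,\qquad f_S=(x^O-\bar x^O)/b.\tag{3}$$
We read $u_v$ from the pool of $v$, and $f_e$ from the last switch of $e$. The next two lemmas are proved in the appendix.

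**Lemma 3.** *There is a $\Lambda$ such that, for every finite or countable network, every exact allocation of its cluster gives a $\frac1{20}$-solution.*

Fix this $\Lambda$. All demands and capacities now come from a fixed finite list.

**Lemma 4.** *There is an $\varepsilon>0$ with the following property for every finite network. Change each positive demand, each capacity, and the constants $b,\bar x^O$ in (3) by at most $\varepsilon$. Also add a fixed credit in $[0,\varepsilon]$ to each total $x_n$. Then every $\varepsilon$-allocation gives a $\frac1{10}$-solution.*

*Proof of Theorems 1(b) and 2.* Replace the finitely many constants by rationals within $\varepsilon/2$, and use zero credits. The cluster of a network can then be built, and (3) evaluated, in polynomial time. Apply Lemmas 1 and 4. ∎

*Proof of Corollary 2.* Take a path $v_0\to\dots\to v_k$ with $\beta_{v_0}=\pm1$ and all other biases and thresholds zero. In every $\frac1{10}$-solution, $u_{v_k}$ has the sign of $(-1)^k\beta_{v_0}$. The two clusters have $K=\Theta(k)$ servers and differ only in the capacities of the pool of $v_0$. The servers whose choices determine $u_{v_k}$ are $\Omega(k)$ hops from that pool, and they must distinguish the two cases. ∎

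## 5 An iterative and distributed solution for PS-DSF

In this section $d_{n,r}>0$ for all $n$ and $r$.

### 5.1 The algorithm

Each server keeps one number $\sigma_i$, the VDS that it offers. Each user directs almost all its weight to the servers whose offers $\gamma_{n,i}\sigma_i$ are nearly best, and a server with spare capacity raises its offer. For $0<\varepsilon\le1$ put
$$\Gamma=\max_i\max_{n\in\mathcal N_i}\frac{\sum_m\phi_m}{\phi_n}\cdot\frac{\sum_j\gamma_{n,j}}{\gamma_{n,i}},\qquad \theta=\left\lceil\frac6\varepsilon\log\frac{12K\Gamma}\varepsilon\right\rceil.$$
Logarithms are natural. The only global parameter is $\theta$, and any upper bound on $\Gamma$ may be used to set it.

> **Algorithm I.** Each server $i$ starts with $\sigma_i=1/\sum_{n\in\mathcal N_i}\phi_n$. In each round it takes the following steps.
>
> 1. For each $n\in\mathcal N_i$, obtain $Z_n=\sum_j(\gamma_{n,j}\sigma_j)^\theta$.
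> 2. Allocate $x_{n,i}=\phi_n(\gamma_{n,i}\sigma_i)^{1+\theta}/Z_n$.
> 3. Compute the load $\rho_i=\max_r\sum_nx_{n,i}d_{n,r}/c_{i,r}$.
> 4. Replace $\sigma_i$ by $\sigma_i\,\rho_i^{-1/(1+\theta)}$.

**Theorem 5.** *If all demands are positive, every allocation produced by Algorithm I is feasible. After at least $2(1+\theta)\log(1+\theta)$ updates, it is $\varepsilon$-PS-DSF. In particular, such an allocation can be computed in time polynomial in the input size and $1/\varepsilon$.*

### 5.2 A barrier to exact solution

In a *mean-payoff game*, two players move a token forever along the edges of a finite directed graph with binary integer weights. Each vertex belongs to one player, Max or Min, who chooses the move there. The problem is to decide whether Max can guarantee a nonnegative long-run average weight from a given vertex [22]. No polynomial-time algorithm is known to us. A recent preprint gives a quasipolynomial one [23].

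**Theorem 6.** *Consider clusters with $M=2$, unit weights and only two distinct demand vectors, both positive. If an $\varepsilon$-PS-DSF allocation of such clusters can be found in time polynomial in the input size and $\log(1/\varepsilon)$, then mean-payoff games can be solved in polynomial time. The same conclusion follows from a polynomial-time algorithm for exact PS-DSF.*

Both proofs are in the appendix.

## 6 Conclusion

The complexity of the server-based game is decided by whether $z^2g''(z)$ is constant. If it is, the servers jointly solve a convex program. If it is not, clusters with two resource types can encode any problem in PPAD. PS-DSF is also hard in general, but with positive demands it has a fast distributed approximation.

The lower bounds concern the worst case. Their constant $\varepsilon$ comes from a compactness argument and may be small, so they are compatible with the convergence observed on traces in [6]. Explicit constants remain open, as does the least number of resource types that causes hardness without placement constraints.

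## Appendix

Let $X$ be the polytope of feasible allocations. It is a product over the servers. For eligible pairs, put $a_{n,i,r}=\gamma_{n,i}d_{n,r}/c_{i,r}\in[0,1]$, with $0/0=0$. Each pair has $a_{n,i,r}=1$ for some $r$, so on $X$
$$\sum_{n\in\mathcal N_i}x_{n,i}/\gamma_{n,i}\le M.\tag{4}$$
Let $\mathbf e\in X$ be the equal split, $e_{n,i}=\gamma_{n,i}/N$, and let $X^\delta=(1-\delta)X+\delta\mathbf e$.

**Proof of Theorem 1(a).** All totals are positive at any equilibrium and at any maximizer of $\Phi$. At such points
$$\frac{\partial U_i}{\partial x_{n,i}}=\frac{A\phi_n}{x_n}+\frac B{\gamma_{n,i}}=\frac{\partial\Phi}{\partial x_{n,i}}.$$
Since $X$ is a product, the servers' first-order conditions together are equivalent to the first-order condition for $\Phi$. By concavity, the equilibria are the maximizers.

A deviation by server $i$ changes $U_i$ and $\Phi$ equally. Hence every $\varepsilon$-maximizer of $\Phi$ is an $\varepsilon$-equilibrium. By concavity and (4), restricting to $X^\delta$ lowers the maximum by at most
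$$\delta\,(\max\Phi-\Phi(\mathbf e))\le\delta\Big(A\log N\sum_n\phi_n+BKM\Big).$$
Choose $\delta$ of polynomial bit length so that this is at most $\varepsilon/2$. The gradient of $\Phi$ on $X^\delta$ is at most exponentially large, so the ellipsoid method [24] finds an $\varepsilon/2$-maximizer there in polynomial time. ∎

**Proof of Lemma 2.** The function $Q$ is nonnegative. It has the intermediate value property, by Darboux's theorem and the identity $Q(1/q)=\frac d{dq}g'(1/q)$. Since it is not constant, it fails to be locally constant at some $z_0$. Every neighborhood of $z_0$ therefore contains points with $Q(z_1)>Q(z_2)>0$.

The derivative $g'$ is positive, continuous and strictly decreasing. Fix $t\in(0,1)$ with $g'(z_0)/t<g'(z_0/2)$. Choose $z_1,z_2$ as above, so close to $z_0$ that (ii) holds and $\max_{k=1,2}g'(z_k)/t<g'(z_0/2)$. Define $\kappa$ by (i) and $\mu$ by (iii).

We have $1\le\mu(z_1+\kappa z_2)\le1/t$. So the right side of (iv) lies between $\min_kg'(z_k)$ and $g'(z_0/2)$, and it equals $g'(z_3)$ for a unique $z_3$. Increasing $t$ slightly preserves the strict inequalities and changes $\mu$ continuously and strictly monotonically. Thus $z_3$ sweeps an interval. By strict concavity, $g''$ is negative somewhere on that interval, which completes (i). ∎

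**Proof of Lemma 3.** Exactness is a condition on each server separately, so it makes sense for countable networks. All asymptotic notation refers to $\Lambda\to\infty$ and is uniform over networks and exact allocations.

*Step 1: all members of a pool have the same total.* We use two facts.

- (F1) At every server, each eligible user demands some saturated resource.
- (F2) Let $n,m\in\mathcal N_i$ and $x_{n,i}>0$. If $i$ is a pool server, or $n$ and $m$ are in the same group, then $x_n\le x_m$.

At a pool server, all eligible users demand exactly 1 of one common resource and at most 1 of the other. For $t>0$ this follows from (ii). So they have the same $\gamma$, and feasibility says only that at most $C_P/2$ tasks are run.

In the game, (F1) holds because $g$ is strictly increasing. If (F2) failed, moving a small number of tasks from $n$ to $m$ would be feasible and would raise $U_i$. For PS-DSF, (F1) is immediate from (1). Moreover, the users with VDS at most $s_{m,i}$ fill a resource demanded by $m$. In either case of (F2), no capacity would remain for $n$ unless it were among them.

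By (F1), pool servers and private servers are full. By (F2), users in one group have equal totals. Counting tasks gives
$$W_P\ell_P=C_P+\sum x^I+\sum x^O,\tag{5}$$
where the sums run over the groups attached to $P$. In particular, $\ell_P=1+O(1/\Lambda)$.

Suppose a member of $P$ has total below $\ell_P$, and consider a server of $P$ for which it is eligible. By (F2), this server serves only users with totals below $\ell_P$. At most $2J$ of them are not bridge users, and $2J\ell_P<C_P/2$ for large $\Lambda$. So it serves a bridge user, whose total is below $\ell_P$. By (F2) again, every group served by either server of $P$ has totals below $\ell_P$. Any other attached group receives at most $J/2$ tasks from its switch, so its totals are at most $\frac12<\ell_P$. All members are then below their average, which is impossible. Hence all have total $\ell_P$.

Along a wire, write $\ell_j,u_j$ for the values at $P_j$, and $f_j$ for the value at $S_j$. The VDS of the three groups at $S_j$ are
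$$s^I=z_1\ell_{j-1},\qquad s^O=z_2\ell_j,\qquad s^R=z_3+\chi\tau_j\Lambda^{-2}+O(\Lambda^{-3}).\tag{6}$$

*Step 2: every switch lies on the segment (2).* For PS-DSF this follows from (F1), because $\mathbf d^I=(1,0)$ and $\mathbf d^O=(0,1)$.

In the game, the first-order condition says that $(x^I,x^O,x^R)$ maximizes, over the switch's feasible polytope, the linear function with coefficients
$$m^I=z_1g'(s^I),\qquad m^O=z_2g'(s^O),\qquad m^R=g'(s^R).$$
By (6) and (iv), these converge to $\mathbf p\cdot\mathbf d^I$, $\mathbf p\cdot\mathbf d^O$ and $\mathbf p\cdot\mathbf d^R$, where
$$\mathbf p=\frac1{1-t^2}\Big(z_1\big[g'(z_1)-tg'(z_2)\big],\ z_2\big[g'(z_2)-tg'(z_1)\big]\Big).$$
Both entries of $\mathbf p$ are positive by (ii). So the limiting linear function is maximized exactly on the segment. The polytope is fixed and has finitely many vertices. For large $\Lambda$, all maximizers therefore lie on the segment.

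Thus $|f_S|\le1$ at every switch, which is condition 1 of Definition 3. Substituting (2) into (5) gives
$$u_v=\beta_v+\sum_{e\text{ into }v}f_e+\frac1\kappa\sum_{e\text{ out of }v}f_{e,1},\tag{7}$$
$$u_j=\Lambda\,(f_j+f_{j+1}/\kappa),\qquad 0<j<L,\tag{8}$$
where $f_{e,1}$ is the value at the first switch of $e$. In particular, $|u_v|\le5$.

*Step 3: wires in the game.* Put $G_j=\mu m^I+\mu\kappa m^O-m^R$. By (2), optimality gives $f_j=1$ if $G_j>0$, and $f_j=-1$ if $G_j<0$. Expand $g'$ to first order at $z_1,z_2,z_3$. Using (i), (iv), (6) and the definition of $\chi$, we obtain
$$-\frac{\Lambda^2G_j}{\mu\kappa bQ(z_2)}=\kappa(u_{j-1}-\tau_j)+u_j+o(1)\big(1+|u_{j-1}|+|u_j|\big).\tag{9}$$

We prove by induction that, for $0<j<L$,
$$u_j=-\kappa(u_{j-1}-\tau_j)+o(1).\tag{10}$$
By $|u_0|\le5$ and the induction hypothesis, $u_{j-1}=O(1)$. If $f_j=1$, then (8) gives $u_j\ge\Lambda(1-1/\kappa)$. By (9) we get $G_j<0$, a contradiction. The case $f_j=-1$ is symmetric. So $|f_j|<1$ and $G_j=0$. Now (9) gives $u_j=O(1)$, and then (10).

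Since $u_j=O(1)$, equation (8) gives $f_j=-f_{j+1}/\kappa+o(1)$. Hence
$$|f_1|/\kappa\le\kappa^{-L}+o(1)\le\tfrac1{200}+o(1).$$
Together with (7), this proves condition 2 with $\eta=\frac1{20}$.

As $L$ is odd, (10) shows that the right side of (9) for $j=L$ is
$$\kappa^L(u_0-\tau_e)+u_L+o(1).$$
If $|u_0-\tau_e|>\frac1{20}$, the first term has magnitude above 10, while $|u_L|\le5$. So $f_L=-\operatorname{sign}(u_0-\tau_e)$. This proves condition 3.

*Step 4: wires under PS-DSF.* Here $L=1$ and $\kappa=200$, so (7) gives condition 2. By (6),
$$s^I-s^R=\frac{u_0-\tau_e}{4\Lambda^2}+O(\Lambda^{-3}),$$
and both $s^I$ and $s^R$ are smaller than $s^O=\frac12+o(1)$. If $u_0>\tau_e+\frac1{20}$, the reference group has strictly the smallest VDS. By (1) it fills a resource alone, so $x^R=1$ and $f_e=-1$. If $u_0<\tau_e-\frac1{20}$, the input group fills resource 1 alone, so $x^R=0$ and $f_e=1$. This proves condition 3. ∎

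**Proof of Lemma 4.** Suppose there are counterexamples with $\varepsilon_k\to0$. In the $k$th network, mark a vertex such that a condition of Definition 3 with $\eta=\frac1{10}$ fails at it or at an edge entering it.

Degrees are bounded and labels come from finite sets. So, for each radius, the marked vertex has only finitely many possible neighborhoods. By a diagonal argument, we may assume that these neighborhoods stabilize, for every radius, to those of one finite or countable rooted network. Each allocation variable is bounded. Passing to a further subsequence, the allocations converge coordinatewise to a feasible allocation $\mathbf x$ of the unperturbed cluster of this network. Zero demands were not changed, so the $\gamma_{n,i}$ and $s_{n,i}$ converge too.

We claim that $\mathbf x$ is exact. In the game, fix a server $i$ and a deviation $\mathbf y_i$ with positive entries and slack capacity constraints. It is feasible in the $k$th cluster for large $k$. Since $g:[0,\infty)\to[-\infty,\infty)$ is continuous, taking limits in Definition 1 gives $U_i(\mathbf y_i,\mathbf x_{-i})\le U_i(\mathbf x)$. Such deviations are dense, so the inequality holds for all feasible $\mathbf y_i$.

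For PS-DSF, fix $(n,i)$ and take a subsequence on which the resource and the set of users in (1) are constant. In the limit, these users fill that resource and have VDS at most $s_{n,i}$. This proves the claim.

By Lemma 3, $\mathbf x$ gives a $\frac1{20}$-solution. For large $k$, the values in the failed condition are within $\frac1{100}$ of their limits. Each condition involves at most three values, so it holds with $\eta=\frac1{10}$. This is a contradiction. ∎

**Proof of Theorem 3.** Only membership in PPAD remains. We use the following consequence of [25, Proposition 2.2]. Suppose a self-map $F$ of an explicitly given rational polytope can be evaluated exactly in polynomial time and has an at most exponential Lipschitz constant. Then finding $\mathbf x$ with $\|F(\mathbf x)-\mathbf x\|\le\eta'$, for $\eta'$ given in binary, is in PPAD.

Let $v_{n,i}(\mathbf x)=s_{n,i}^{-\alpha}/\gamma_{n,i}$, and let $F(\mathbf x)$ be the Euclidean projection of $\mathbf x+\mathbf v(\mathbf x)$ onto $X^\delta$. This projection is a convex quadratic program and can be computed exactly in polynomial time. If $\delta$ has polynomial bit length and $\alpha$ is polynomially bounded, then the size and Lipschitz constant of $\mathbf v$ on $X^\delta$ are at most exponential. For nonintegral $\alpha$, replace $z^{-\alpha}$ by the piecewise linear interpolation of rational approximations on an exponentially fine grid. The resulting error can be made exponentially small.

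For $\mathbf y\in X^\delta$, the projection satisfies $(\mathbf x+\mathbf v-F(\mathbf x))\cdot(\mathbf y-F(\mathbf x))\le0$. This gives $\mathbf v\cdot(\mathbf y-\mathbf x)\le\eta'(\|\mathbf v\|+\operatorname{diam}X)$. Hence, for any $\eta>0$ of polynomial bit length, it is in PPAD to find $\mathbf x\in X^\delta$ with
$$\mathbf v_i(\mathbf x)\cdot(\mathbf y_i-\mathbf x_i)\le\eta\qquad\text{for all }i\text{ and all }\mathbf y\in X^\delta.\tag{11}$$

For $\alpha$PF-VDS, $\mathbf v_i$ is the gradient of $U_i$ in $\mathbf x_i$. By concavity, no deviation within $X^\delta$ gains more than $\eta$. Replacing an arbitrary deviation $\mathbf y_i$ by $(1-\delta)\mathbf y_i+\delta\mathbf e_i$ loses at most $\delta\,[U_i(\mathbf y_i,\mathbf x_{-i})-U_i(\mathbf e_i,\mathbf x_{-i})]$. By concavity and (4), this is at most $\delta M(N\max_n\phi_n)^\alpha$. Small enough $\delta$ and $\eta$ thus give an $\varepsilon$-equilibrium.

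For PS-DSF, take $\delta=\varepsilon/2$ and the least integer $\alpha$ with $(1+\varepsilon)^\alpha\ge4M/\varepsilon$. Write $\mathbf x=(1-\delta)\mathbf x'+\delta\mathbf e$ with $\mathbf x'\in X$. Suppose (1) fails at $(n,i)$, and let $S$ be the set of users in its sum. Under $\mathbf x'$, these users occupy at most a fraction $(1-\varepsilon)/(1-\delta)\le1-\varepsilon/2$ of each resource demanded by $n$. So we may delete from $\mathbf x'_i$ the users outside $S$ and give $n$ another $\varepsilon\gamma_{n,i}/2$ tasks. By (4), the corresponding point of $X^\delta$ makes the left side of (11) at least
$$(1-\delta)\,s_{n,i}^{-\alpha}\big[\varepsilon/2-M(1+\varepsilon)^{-\alpha}\big]\ \ge\ \varepsilon s_{n,i}^{-\alpha}/8.$$
Since $s_{n,i}\le\sum_j\gamma_{n,j}/(\phi_n\gamma_{n,i})$, this contradicts (11) for a suitable $\eta$ of polynomial bit length. ∎

**Proof of Theorem 4.** Start from a hard cluster of Section 4, and let $\varepsilon\le\frac13$ be as in Lemma 4. Give color 1 to first pool servers and private servers, color 2 to second pool servers, and color 3 to switches. The two servers of each user then have different colors. Number the servers $1,\dots,K$, and let $H$ be a sufficiently large polynomial in $N+K$.

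Add two resource types for each color.

- Server $i$ has capacities $(H^{2i+1},H^{-2i+1})$ in its own color, and $H^{2K+1}$ in each of the other four new resources.
- In each color, a user demands $(H^{2i},H^{-2i})$. Here $i$ is its eligible server of that color, or $i=0$ if it has none.

Now make every pair eligible. Call the originally eligible pairs *native* and the others *foreign*.

A native task uses at most a fraction $1/H$ of any new resource. So native values of $\gamma$ are unchanged, and native users together occupy at most a fraction $\delta=O(1/H)$ of a new resource. For a foreign pair, one demand in the server's color is at least $H$ times the capacity, so $\gamma_{n,i}\le1/H$. Foreign tasks thus contribute at most $K/H$ to a total and use $O(N/H)$ of an original resource. Treat these contributions as credits, and subtract this usage from the capacities. The native part of any feasible allocation is then feasible in a perturbed cluster covered by Lemma 4.

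For $\alpha$PF-VDS, take an $\varepsilon/2$-equilibrium and any deviation of server $i$ in the perturbed cluster. Extend this deviation by multiplying $x_{n,i}$ by $1-2\delta$ for every foreign user with $x_{n,i}\ge\gamma_{n,i}/(2N)$. The other foreign users are unchanged and occupy at most half of any resource. So at least a fraction $\delta$ of each new resource is left for native users, and the extension is feasible. Each reduced VDS falls by at most $2\delta$ and stays above $1/(4N)$. The foreign terms of $U_i$ therefore lose at most $2\delta N(4N)^\alpha\le\varepsilon/2$. Hence the native part is an $\varepsilon$-equilibrium.

For PS-DSF, take an $\varepsilon$-allocation. With unit weights, (1) implies $1-\varepsilon\le N(1+\varepsilon)s_{n,i}$ for every pair. Applied to a native pair, this gives $x_n=\Omega(1/N)$. So every foreign VDS is $\Omega(H/N)$, while every native VDS is $O(1)$. For a native pair, the sum in (1) therefore contains only native users, and its resource must be an original one. Hence the native part is $\varepsilon$-PS-DSF.

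In both cases, Lemmas 4 and 1 give hardness. Membership was proved in Theorem 3. ∎

**Proof of Theorem 5.** Put $\delta=\varepsilon/6$ and $\pi_{n,i}=(\gamma_{n,i}\sigma_i)^\theta/Z_n$. Then $\sum_i\pi_{n,i}=1$, and
$$x_{n,i}=\phi_n\pi_{n,i}\gamma_{n,i}\sigma_i,\qquad \rho_i=\sigma_i\max_r\sum_{n\in\mathcal N_i}\phi_n\pi_{n,i}a_{n,i,r}.$$
The update is $\sigma^{h+1}=T(\sigma^h)$, where
$$T_i(\sigma)=\Big[\max_r\sum_{n\in\mathcal N_i}\phi_na_{n,i,r}\gamma_{n,i}^\theta/Z_n(\sigma)\Big]^{-1/(1+\theta)}.$$
The map $T$ is order preserving and homogeneous of degree $q=\theta/(1+\theta)$. Initially $\rho_i\le1$, so $\sigma^1\ge\sigma^0$. By induction the iterates are nondecreasing. Hence $\rho_i\le1$ in every round, which is feasibility.

Let $m_n=\max_j\gamma_{n,j}\sigma_j$. A maximizing server has $\pi_{n,j}\ge1/K$, so $\phi_nm_n/K\le x_n\le\sum_j\gamma_{n,j}$. Since $\sigma_i\le m_n/\gamma_{n,i}$ for $n\in\mathcal N_i$, in every round
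$$\sigma_i\sum_m\phi_m\le K\Gamma.\tag{12}$$
In particular, $\sigma^1\le K\Gamma\sigma^0$. Applying $T$ repeatedly gives $\sigma^{h+1}\le(K\Gamma)^{q^h}\sigma^h$. For $h\ge2(1+\theta)\log(1+\theta)$ we have $q^h\le(1+\theta)^{-2}$, and so
$$-\log\rho_i\le(1+\theta)\,q^h\log(K\Gamma)\le\delta.$$
Thus $\rho_i\ge1-\delta$.

Call user $n$ *near* at $i$ if $\gamma_{n,i}\sigma_i\ge e^{-\delta}m_n$. Otherwise $\pi_{n,i}\le e^{-\theta\delta}\le\delta/(2K\Gamma)$. It follows that
$$e^{-2\delta}m_n\le(1-\delta/2)e^{-\delta}m_n\le x_n/\phi_n\le m_n.$$
So every eligible user has VDS at least $e^{-2\delta}\sigma_i$, and every near user has VDS at most $e^\delta\sigma_i$. As $e^{3\delta}\le1+\varepsilon$, every sum in (1) at server $i$ contains all its near users.

By (12), the other users occupy at most a fraction $\delta/2$ of any resource. The near users therefore occupy at least a fraction $1-3\delta/2\ge1-\varepsilon$ of the most loaded resource. Every user demands that resource, so (1) holds.

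For the running time, monotonicity and homogeneity make $T$ a contraction in the maximum norm of $\log\sigma$. Rounding errors therefore grow at most additively. An error $\xi$ in $\log\sigma$ changes $\log x_{n,i}$ by at most $(1+2\theta)\xi$. It suffices to run the algorithm for $\varepsilon/2$ with polynomially many bits, and to scale the output down slightly to ensure feasibility. ∎

**Proof of Theorem 6.** *The game.* Subdivide each edge by one or two new vertices so that the owners alternate along every edge. Put the edge's weight on one new vertex, and give all other vertices weight zero. Let $k$ be the resulting number of vertices, and replace each vertex weight $\omega$ by $(k+1)\omega+1$. A simple cycle now has positive weight if its original weight was nonnegative, and negative weight otherwise.

A play decomposes into simple cycles and a path of bounded length. So it suffices to identify a player who can fix one move per vertex such that all reachable simple cycles are positive (for Max) or negative (for Min).

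*The cluster.* Let $\bar\omega=\max_v|\omega_v|\ge1$, and put
$$\eta=\frac1{1000k^2\bar\omega^2},\qquad \varepsilon=\eta^2,\qquad \delta=\frac1{8k},\qquad \lambda_v=1+\eta\omega_v.$$
Each vertex $v$ is a server.

- If Max owns $v$, the capacity is $(\lambda_v,1)$, the *main* resource is 1, and the users of $v$ demand $(1,\delta)$.
- If Min owns $v$, the capacity is $(1,\lambda_v)$, the main resource is 2, and the users of $v$ demand $(\delta,1)$.

Vertex $v$ has one user for each outgoing edge $e=(v,w)$, eligible at $v$ and $w$. Thus $\gamma_{e,v}=\lambda_v$ and $\gamma_{e,w}=1$. It also has $J_v$ users eligible only at $v$. Here $J_v=4k$ for Max and $J_v=4k+1-\operatorname{outdeg}(v)$ for Min.

*Local conditions.* Take an $\varepsilon$-PS-DSF allocation. All totals are positive by (1). Put $p_v=1/\min_ns_{n,v}$ and $\pi_{n,v}=x_{n,v}/x_n$. Call $n$ *near* at $v$ if $s_{n,v}\le(1+\varepsilon)/p_v$. The utilization of resource $r$ at $v$ is $\sum_n\pi_{n,v}a_{n,v,r}s_{n,v}$.

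Users of $v$ have coefficient $a=1$ for the main resource and $\delta\lambda_v$ for the other. Users of incoming edges have coefficients $\delta/\lambda_v$ and $1$. So, for the main resource,
$$D_v:=\sum_n\pi_{n,v}a_{n,v,r}=J_v+\sum_{e\text{ out of }v}\pi_{e,v}+\xi_v,\qquad 0\le\xi_v\le\tfrac14.$$
For the other resource the corresponding sum is at most $k+\frac54$.

Feasibility gives $p_v\ge D_v\ge3k+1$. Apply (1) to a user of least VDS. For some resource, the near users contribute at least $(1-2\varepsilon)p_v$ to $\sum_n\pi_{n,v}a_{n,v,r}$. This exceeds $k+\frac54$, so it is the main resource. Hence $p_v\le6k$ and
$$p_v-0.3\ \le\ J_v+\sum_{e\text{ out of }v}\pi_{e,v}\ \le\ p_v.\tag{13}$$
The users that are not near contribute at most $2\varepsilon p_v$ to $D_v$. Every coefficient is at least $\delta/2$, so each such user has $\pi_{n,v}\le24k\varepsilon/\delta<1/(20k)$.

Consider $e=(v,w)$. If it is near at $v$, then $1/p_w\le x_e\le(1+\varepsilon)\lambda_v/p_v$, so
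$$p_v\le(1+\varepsilon)\lambda_vp_w.\tag{14}$$
If it is near at $w$, then in the same way
$$p_v\ge\lambda_vp_w/(1+\varepsilon).\tag{15}$$
Using $\pi_{e,v}+\pi_{e,w}=1$, we draw two conclusions from (13). The sums below run over the edges $e=(v,w)$ leaving $v$.

- Let $p_v\ge4k+0.4$. At a Max vertex, $\sum_e\pi_{e,v}\ge0.1$, so some edge satisfies (14). At a Min vertex, $\sum_e\pi_{e,w}\le0.9$, so every edge satisfies (14).
- Let $p_v\le4k+0.8$. At a Max vertex, $\sum_e\pi_{e,v}\le0.8$, so every edge satisfies (15). At a Min vertex, $\sum_e\pi_{e,w}\ge0.2$, so some edge satisfies (15).

*The winner.* Suppose the initial vertex has $p\ge4k+0.6$. Let Max choose an edge satisfying (14) whenever possible. Along such an edge, $\log p$ falls by at most $2\eta\bar\omega$. Every reachable vertex is reachable in fewer than $k$ steps, and
$$(4k+0.6)\,e^{-2k\eta\bar\omega}>4k+0.4.$$
By induction, all edges that can be played satisfy (14). Summing logarithms around a reachable simple cycle gives $0\le k\varepsilon+\eta\sum\omega_v$, so $\sum\omega_v>-1$. The cycle's weight is a nonzero integer, and is therefore positive. Max wins.

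Suppose instead that the initial vertex has $p<4k+0.6$. Let Min choose an edge satisfying (15) whenever possible. Along such an edge, $\log p$ rises by at most $3\eta\bar\omega$, and
$$(4k+0.6)\,e^{3k\eta\bar\omega}<4k+0.8.$$
So all edges that can be played satisfy (15). Since $\log\lambda_v\ge\eta\omega_v-\eta^2\bar\omega^2$, every reachable simple cycle has $\sum\omega_v\le2k\eta\bar\omega^2<1$. Its weight is therefore negative, and Min wins.

Thus one comparison decides the game. The cluster and $\varepsilon$ have polynomial bit length, and an exact PS-DSF allocation is also $\varepsilon$-PS-DSF. Both claims follow. ∎
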